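# Optimal Plug-in PAC-Bayes Bounds for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds for Markov chains involve the pseudo-spectral gap $\gamma_{ps}$. Karagulyan and Alquier made them empirical by plugging in an estimator of $\gamma_{ps}$. On $d$ states, estimating the gap takes at least of the order of $d/\gamma_{ps}$ observations. We ask how large the plugged-in value can be if it only has to keep the bound valid, up to a small additive tolerance. Given a prior lower bound $\gamma_0\ge n^{-1/3}$ on the gap, the part of $\gamma_{ps}$ that $n$ observations can certify is, up to logarithmic factors,
$$\max\Big\{\gamma_0,\ \gamma_{ps}\min\Big(1,\frac{(n\gamma_{ps})^3}{d^2}\Big)\Big\}.$$
The whole gap therefore becomes available at $n\gamma_{ps}\approx d^{2/3}$, whatever the stationary distribution, and long before it can be estimated. The lower bound comes from an explicit non-reversible chain. For reversible chains, the threshold is $d^{1/2}$.

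## 1 INTRODUCTION

PAC-Bayes bounds control the risk of a randomized predictor through its empirical risk and its divergence from a prior (McAllester, 1998; Alquier, 2024). When the data form a Markov chain, the sample size $n$ is replaced by $n\gamma_{ps}$, which the user does not know.

Karagulyan and Alquier (2025) substitute for $\gamma_{ps}$ an estimator computed from the inputs. This single number needs no labels, and it serves for every loss and every set of predictors. However, their guarantee on $d$ states is informative only when $n\gtrsim 1/(\pi_*\gamma_{ps}^3)$, where $\pi_*\le 1/d$ is the smallest stationary probability. By then, each possible input is expected to have appeared in the sample.

In this paper, we determine how far this approach can go. We keep the form of the bound and optimize over all statistics of the inputs. The limit is reached at sample sizes for which almost all states are still unseen.

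### 1.1 Related Works

**Estimation of the gap:** Wolfer and Kontorovich (2024) estimate $\gamma_{ps}$ within a constant factor from about $1/(\pi_*\gamma_{ps})$ observations. Both $1/\pi_*$ and $d/\gamma_{ps}$ are lower bounds for this task (Hsu et al., 2019). Wolfer and Alquier (2024) avoid $\pi_*$ by estimating an average mixing time, with a sample size quadratic in $d$ in the worst case.

**Empirical bounds for dependent data:** Banerjee and Alquier (2026) and Jerison (2026) use observed regeneration times. Cousins et al. (2020) and Mirzaei et al. (2025) combine a prior mixing assumption with empirical block variances of the function being averaged. Bounds that inspect the losses in this way are not covered by our lower bound.

**Intersections of random walks:** repeated states were used to test mixing and to estimate the size of a graph by Batu et al. (2013), Benjamini and Morris (2007), and Ben-Hamou et al. (2018). The last paper is the closest to ours in method. It counts intersections of restarted walks on an undirected graph with visible degrees. We observe one trajectory, know nothing of the stationary distribution, and count *pairs of nearby intersections*.

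### 1.2 Contributions and Organization of the Paper

Section 2 gives the lower bound, through a chain whose trajectory looks like that of a much faster one. Section 3 builds a statistic that attains it. Section 4 treats a finite set of predictors. All proofs are in the supplement.

### 1.3 Problem Formulation

We observe $(U_1,Y_1),\dots,(U_n,Y_n)$. The inputs $(U_t)$ form a stationary ergodic chain on a subset of $[d]=\{1,\dots,d\}$, with unknown kernel $P$ and unknown stationary law $\pi$. Given the inputs, the labels are independent and $Y_t\sim Q(U_t,\cdot)$.

A *task* consists of $Q$, a loss $\ell$ with values in $[0,1]$, predictors $(f_\theta)_{\theta\in\Theta}$ and a prior $\mu$. Put
$$r(\theta)=\frac1n\sum_{t=1}^n\ell(f_\theta(U_t),Y_t),\qquad R(\theta)=\mathbb E[r(\theta)].$$
Fix $\varepsilon,\delta\in(0,1/4]$.

**Definition 1.1.** A possibly randomized statistic $\widehat\gamma(U_1,\dots,U_n)$ is a *valid plug-in* for a class of chains if, for every chain in the class and every task, with probability at least $1-\delta$,
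$$\forall\rho,\quad \mathbb E_{\theta\sim\rho}[R(\theta)]\le \mathbb E_{\theta\sim\rho}[r(\theta)]+\sqrt{\frac{KL(\rho\|\mu)+\log\frac1\delta}{n\widehat\gamma}}+\varepsilon. \tag{1}$$

The bounds of Karagulyan and Alquier take this form once their temperature is tuned, apart from the cost of the tuning grid. Constants can be absorbed in $\widehat\gamma$.

### 1.4 Definitions and Reminders on Markov Chains

Let $\Pi$ be the kernel whose rows all equal $\pi$. With $\|\cdot\|$ the operator norm on $L^2(\pi)$, the pseudo-spectral gap of Paulin (2015) is
$$\gamma_{ps}=\max_{k\ge1}\frac{1-\|P^k-\Pi\|^2}{k}.$$
Let $\mathcal M(d,\gamma_0)$ be the class of chains on subsets of $[d]$ with $\gamma_{ps}\ge\gamma_0$. Let $\mathcal M_{\rm rev}(d,\gamma_0)$ be its reversible part.

Karagulyan and Alquier also use a prior bound, of the form $\gamma_0=n^{-a}$. Their finite-state guarantee is informative only if $\gamma_{ps}\gtrsim n^{-1/3}$.

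### 1.5 Notations

We write
$$\gamma^\star(\gamma)=\max\Big\{\gamma_0,\ \gamma\min\Big(1,\frac{(n\gamma)^3}{d^2}\Big)\Big\},\qquad H_j=\frac1j\sum_{i=1}^jP^i,$$
and $\beta(k)=\mathbb E_{U\sim\pi}\|P^k(U,\cdot)-\pi\|_{TV}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 A LOWER BOUND FOR ALL PLUG-INS

**Theorem 2.1.** Let $d\ge C$ and $\log(1/\delta)/n\le\gamma_0\le\gamma\le1$. In each case below, there is a reversible chain $P_0$ on at most $d$ states, with uniform stationary law and $\gamma_{ps}\in[\gamma,2\gamma]$, that has the stated property.

**(a)** If $n\gamma\le d^{2/3}$, every valid plug-in for $\mathcal M(d,\gamma_0)$ satisfies $\widehat\gamma\le C\gamma^\star(\gamma)$ with probability at least $1/2$ under $P_0$.

**(b)** If $n\gamma\le c\sqrt d$, every valid plug-in for $\mathcal M_{\rm rev}(d,\gamma_0)$ satisfies $\widehat\gamma\le C\gamma_0$ with probability at least $1/2$ under $P_0$.

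Here is the example behind (a). Divide the states into $VT$ equal *cells* arranged on a circle, and group the cells into $V$ *arcs* of $T$ consecutive cells. Let $S$ move to a uniform state of the next cell. Define
$$P_0=(1-\gamma)I+\gamma\Pi,\qquad P_1=(1-\gamma)I+\gamma\Big[\Big(1-\frac1T\Big)S+\frac1T\Pi\Big]. \tag{2}$$
For (b), $S$ moves instead to a uniform state of the current arc. In both cases, we relabel the states of $P_1$ by a uniform random permutation.

**Proposition 2.1.** Under the conditions of Theorem 2.1, the parameters can be chosen so that $P_1$ belongs to the relevant class and the following hold.

1. The laws of $(U_1,\dots,U_n)$ under $P_0$ and under the randomly relabeled $P_1$ are within $0.1$ in total variation.
2. For each relabeling, there is a task with $2^V$ predictors such that, with probability at least $0.98$ under $P_1$, some predictor has $r(\theta)=0$ and $R(\theta)\ge1/2$.
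3. We have $V\le Cn\gamma^\star(\gamma)$ in case (a), and $V\le Cn\gamma_0$ in case (b).

To see where the exponent comes from, take $\gamma=1$ and $VT\asymp n$. The reversible chain lingers in an arc and soon repeats a state, which exposes it when $n^2\gg d$. The non-reversible chain keeps moving forward. It is exposed when two short pieces of the trajectory meet *twice*, and this happens about $n^3T/d^2$ times.

## 3 A MATCHING EMPIRICAL PAC-BAYES BOUND

Let $\Lambda$ be the smallest power of two above $C_0\log(dn)/(\varepsilon\delta)$, where $C_0$ is a large absolute constant. Put $L=\Lambda^{101}$. We have not tried to optimize the exponents.

**Theorem 3.1.** Assume $n\gamma_0\ge L$. There is a valid plug-in $\widehat\gamma$ for $\mathcal M(d,\gamma_0)$ such that, for every chain in this class, with probability at least $1-\delta$:

**(a)** if $n\gamma_{ps}\ge Ld^{2/3}$, then $\widehat\gamma\ge\gamma_{ps}/(100\log(dn))$;

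**(b)** if $\gamma_0\ge n^{-1/3}$, then $\widehat\gamma\ge\gamma^\star(\gamma_{ps})/L$.

For $\mathcal M_{\rm rev}(d,\gamma_0)$, there is a valid plug-in for which the conclusion of (a) holds as soon as $n\gamma_{ps}\ge L\sqrt d$.

Neither the sample size nor the confidence level involves $\pi$. There is no conflict with the lower bounds for estimation, because $\widehat\gamma$ may exceed $\gamma_{ps}$. One sticky state of small mass can ruin the gap without affecting (1).

### 3.1 The Quantity to Certify

**Definition 3.1.** The *smoothing time* $t_{\rm sm}$ is the smallest $J$ for which some convex combination $K$ of $P,\dots,P^J$ satisfies
$$\mathbb E\Big\|\frac1n\sum_{t=1}^nK(U_t,\cdot)-\pi\Big\|_1\le\frac{\varepsilon\delta}4. \tag{3}$$

Each row of $K$ may be far from $\pi$. Only their average along the sample has to be close.

**Proposition 3.1.** For every task, (1) holds with probability at least $1-\delta/2$ when $\widehat\gamma$ is replaced by $1/(7t_{\rm sm})$.

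### 3.2 A Test on Two Trajectories

Consider two independent stationary trajectories $X,X'$ of length $m$, from a chain with at most $D$ states. Assume $m\le n$ and $m\le D\le d+n$. Let $m$ and $\tau$ be powers of two, and put
$$T=\Lambda^9\tau,\qquad A=\Lambda^{32}.$$
We use three checks.

- **(T1)** Cut $X$ and $X'$ into $2m/\tau$ windows of length $\tau$. Any two disjoint families of $m/(\tau\Lambda)$ windows have a state in common.
- **(T2)** At most $A$ pairs $(s,s')$ satisfy $0<s'-s<4T$ and $X_s=X_{s'}$.
- **(T3)** At most $A$ quadruples $(s,s',t,t')$ satisfy $0<s'-s<4T$, $0<|t'-t|<4T$, $X_s=X'_t$ and $X_{s'}=X'_{t'}$.

The test has a general version and a reversible version. Each imposes size conditions and defines an integer $j$.

- **(G)** Require $m^2\ge\Lambda^2ADT$. Let $j$ be the least power of two that is at least $\max(1,\Lambda^7AD^2/m^3)$, capped at $T$.
- **(R)** For reversible chains, require $m\ge\Lambda^2AT$ and $m^2\ge\Lambda^5AD$. Let $j=1$.

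**Proposition 3.2.** Assume (G) or (R). Suppose that (T2) and (T3) hold with probability at least $1-1/\Lambda$. Suppose also that either the same is true of (T1), or $\beta(\tau)\le1/\Lambda$. Then
$$\mathbb E\Big\|\frac1m\sum_{t=1}^mH_j(X_t,\cdot)-\pi\Big\|_1\le\frac{C\log n}{\Lambda},$$
where $C$ does not depend on $C_0$.

### 3.3 Definition of the Plug-in

Put $t_0=\lceil6\log(dn)/\gamma_0\rceil$. Let $n_0$ be the largest power of two not exceeding $n/(8\Lambda^2)$. For each power of two $b\le2t_0$, set $m=n_0/b$ and $D=d+m$, and proceed as follows.

1. Extract the segments $(U_{2ln_0+bt})_{t\in[m]}$ for $l=0,\dots,2\Lambda^2$.
2. Let $k(u)$ be one plus the number of visits to $u$ in segment $0$. In the other segments, attach to each occurrence of $u$ an independent uniform tag in $[k(u)]$. There are at most $D$ tagged states.
3. Group the tagged segments into $\Lambda^2$ pairs. For each power of two $\tau$ meeting the size conditions, *accept* $(b,\tau)$ if all pairs pass the three checks. Omit (T1) when $b\tau\ge t_0$.

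Step 2 is the flattening device of Diakonikolas and Kane (2016). Finally, put
$$\widehat t=\min\big(\{t_0\}\cup\{bj:(b,\tau)\text{ accepted}\}\big),\qquad\widehat\gamma=\frac1{7\widehat t}.$$

## 4 APPLICATION: FINITE SET OF PREDICTORS

The lower bound does not rely on the square-root shape of (1). Call $\widehat B(U_1,\dots,U_n)$ a *certificate for $M$ predictors* if it has the following property. For every chain in $\mathcal M(d,\gamma_0)$ and every task with ${\rm card}(\Theta)\le M$, with probability at least $1-\delta$, all empirical risk minimizers satisfy $R\le r+\widehat B$.

**Corollary 4.1.**

**(a)** If $\gamma_0\ge\max(n^{-1/3},L/n)$, there is a certificate that is at most $2\varepsilon$, with probability at least $1-\delta$, whenever $\log(M/\delta)\le\varepsilon^2n\gamma^\star(\gamma_{ps})/L$.

**(b)** Under the conditions of Theorem 2.1(a), if $\log M\ge Cn\gamma^\star(\gamma)$, every certificate is at least $1/2$ with probability at least $1/2$ under $P_0$.

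**Remark 4.1.** Solving $n\gamma^\star(\gamma_{ps})\asymp\log M$ gives
$$n\asymp\min\Big\{\frac{\log M}{\gamma_0},\ \frac{\log M+\sqrt d\,(\log M)^{1/4}}{\gamma_{ps}}\Big\}.$$
Thus the cost of not knowing the gap couples the number of states with the number of predictors. For reversible chains, the term $\sqrt d\,(\log M)^{1/4}$ becomes $\sqrt d$.

## 5 CONCLUSION

A plug-in PAC-Bayes bound can use the full effective sample size $n\gamma_{ps}$, up to logarithms, once this exceeds $d^{2/3}$, or $d^{1/2}$ for reversible chains. Neither exponent can be lowered.

The upper bound is not a practical procedure: its constants are very large, (T1) is checked by enumeration, and it has the additive tolerance $\varepsilon$. We have not determined the optimal dependence on $\varepsilon$. When $\gamma_0<n^{-1/3}$, the thresholds are unchanged, but we have not determined the best plug-in below $d^{2/3}$.

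# Supplementary Material

## A PROOFS

### A.1 Preliminary Remarks

**Mixing.** If $k_0$ attains the maximum defining $\gamma_{ps}$, then
$$\|P^k-\Pi\|^2\le(1-k_0\gamma_{ps})^{\lfloor k/k_0\rfloor}\le e^{1-k\gamma_{ps}}.$$
By Cauchy–Schwarz, $2\beta(k)$ is at most the Hilbert–Schmidt norm of $P^k-\Pi$, hence at most $\sqrt d\,\|P^k-\Pi\|$. Therefore
$$\beta(k)\le n^{-3}\quad\text{for }k\ge6\log(dn)/\gamma_{ps}. \tag{4}$$

**Coupling (Berbee, 1979).** Suppose that the law of $W_l$ given $W_1,\dots,W_{l-1}$ is at expected total variation distance at most $\alpha$ from $\nu$, for every $l$. Successive maximal couplings give i.i.d. variables $W_l^*\sim\nu$ with $\mathbb P(W_l\ne W_l^*)\le\alpha$.

**Poisson approximation (Arratia et al., 1989, Theorem 2).** Let $(\xi_a)$ be a finite family of indicators. Suppose that each index $a$ has a neighborhood $\mathcal N_a\ni a$ such that $\xi_a$ is independent of $(\xi_{a'})_{a'\notin\mathcal N_a}$. Put
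$$b_1=\sum_a\sum_{a'\in\mathcal N_a}\mathbb E\xi_a\,\mathbb E\xi_{a'},\qquad b_2=\sum_a\sum_{a'\in\mathcal N_a\setminus\{a\}}\mathbb E[\xi_a\xi_{a'}].$$
Then $(\xi_a)$ is within total variation distance $2(b_1+b_2)$ of a family of independent Poisson variables with the same means.

### A.2 Proof of the Results in Section 2

*Proof of Proposition 2.1.*

**Step 1: parameters.** Put $m=\lceil100n\gamma\rceil$. With $c_1$ a small absolute constant, take
$$T=\max\Big\{1,\Big\lfloor\min\Big(\frac\gamma{\gamma_0},\frac{c_1d^2}{m^3}\Big)\Big\rfloor\Big\}\ \text{ in case (a)},\qquad T=\Big\lfloor\frac\gamma{\gamma_0}\Big\rfloor\ \text{ in case (b)}.$$
Let $V=\lceil600m/T\rceil$. Since $T\le m\le101n\gamma$, we have $600m\le VT\le601m$, and item 3 follows.

Each cell has $F=\lfloor d/(VT)\rfloor$ states, and $F\ge1$ because $d\ge C$. The chains use $d'=VTF\in[d/2,d]$ states.

The kernel $S$ is doubly stochastic, so $\|P_1-\Pi\|\le1-\gamma/T$. Hence $\gamma_{ps}(P_1)\ge\gamma/T\ge\gamma_0$. In case (b), $P_1$ is symmetric. Also, $\gamma_{ps}(P_0)=1-(1-\gamma)^2\in[\gamma,2\gamma]$.

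Let $(Z_t)$ be a stationary trajectory of the kernel in square brackets in (2). We obtain $(U_t)$ by advancing along $(Z_t)$ with probability $\gamma$ at each step. By Markov's inequality, only $Z_1,\dots,Z_m$ are used, with probability at least $0.99$. The same description applies to $P_0$, with $(Z_t)$ i.i.d. uniform.

**Step 2: the task.** Let all labels be $0$, and use the zero-one loss. For $\theta\in\{0,1\}^V$, let $f_\theta$ equal $\theta_v$ on arc $v$.

At each step, $Z$ changes arc with probability at most $2/T$. The expected number of arcs visited by $Z_1,\dots,Z_m$ is thus at most $1+2m/T\le V/200$. So, with probability at least $0.98$, the sample visits at most half of the arcs. The predictor that vanishes exactly on the visited arcs proves item 2.

**Step 3: indistinguishability.** After relabeling, both laws of $(Z_1,\dots,Z_m)$ are invariant under permutations of the states. Their distance therefore equals the distance between the two laws of the array
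$$\xi_{st}=\mathbf 1\{Z_s=Z_t\},\qquad s<t.$$
It suffices to make this distance at most $0.09$.

In case (b), under either law,
$$\sum_{s<t}\mathbb E\xi_{st}\le\frac{m^2}{d'}+\sum_{s<t}\frac{(1-1/T)^{t-s}}{TF}\le\frac{602m^2}{d'}.$$
If $n\gamma\le c\sqrt d$ with $c$ small, both arrays vanish with probability at least $0.99$.

In case (a), there is nothing to prove if $T=1$. Otherwise $x:=m^3T/d^2\le c_1$. The uniform jumps cut $[m]$ into *runs*. Let $W$ be the sum of their squared lengths. Times $s$ and $t$ share a run with probability $(1-1/T)^{|t-s|}$, so
$$\mathbb EW\le\min(2mT,m^2)\le\sqrt{2m^3T}.$$

Condition on the jump times. The runs are then independent, and every $Z_t$ is uniform. Within a run, $\xi_{st}=0$ because $m<VT$. Across runs, $\mathbb E\xi_{st}=1/d'$.

Declare two cross-run pairs to be neighbors if they involve a common run. There are at most $Wm^2$ ordered couples of neighbors. Distinct neighbors are of two kinds.

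- If they involve three runs, conditioning on the common run gives $\mathbb E[\xi_{st}\xi_{s't'}]=1/d'^2$.
- If they involve the same two runs, both equalities can hold only when $s'-s=t'-t\ne0$, since $2m<VT$. The probability is then $1/(d'F)=VT/d'^2$. There are at most $Wm$ such couples.

Hence $b_1+b_2\le CWm^2/d^2$. Adding Poisson variables of mean $1/d'$ for the within-run pairs costs at most $W/d'$ in total variation.

Now average over the jump times. The array is within $C(x+\sqrt x)$ of an array of i.i.d. Poisson variables of mean $1/d'$. The same computation with $T=1$ covers the i.i.d. sequence. Choosing $c_1$ small proves item 1. ∎

*Proof of Theorem 2.1.* Apply (1) to the task of Proposition 2.1, with the uniform prior and a Dirac posterior. For each relabeling, with probability at least $1-\delta-0.02$,
$$\frac12\le\sqrt{\frac{V+\log(1/\delta)}{n\widehat\gamma}}+\frac14,\qquad\text{that is,}\qquad\widehat\gamma\le\frac{16(V+\log(1/\delta))}n.$$
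This last event does not involve the task. By item 1, its probability under $P_0$ is at least $0.63$. Conclude with item 3 and $\log(1/\delta)\le n\gamma_0$. ∎

### A.3 Proof of the Results in Section 3

*Proof of Proposition 3.1.* Write $J=t_{\rm sm}$, and let $K=\sum_{i\le J}w_iP^i$ satisfy (3). The claim is trivial if $J>n$. Extend the chain to negative times. Put $\ell_t=\ell(f_\theta(U_t),Y_t)$, $F_\theta(u)=\mathbb E[\ell_t\mid U_t=u]$, and
$$Z(\theta)=\sum_{i=1}^Jw_i\,\frac1n\sum_{t=1}^n\big[P^iF_\theta(U_{t-i})-\ell_t\big].$$

For fixed $i$, the inner sum splits into $i$ martingales according to $t\bmod i$. Each increment has conditional range at most $1$. The inequalities of Hoeffding, Hölder and Jensen give $\mathbb Ee^{\lambda Z(\theta)}\le e^{\lambda^2J/(8n)}$ for all real $\lambda$. Integrating $\lambda$ against $\mathcal N(0,2n/J)$ yields $\mathbb Ee^{nZ(\theta)^2/J}\le\sqrt2$.

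By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-\delta/4$,
$$\forall\rho,\quad\mathbb E_{\theta\sim\rho}[Z(\theta)]\le\sqrt{\frac Jn\Big(KL(\rho\|\mu)+\log\frac{4\sqrt2}\delta\Big)}.$$
By (3), with probability at least $1-\delta/4$, all $\theta$ satisfy $R(\theta)-r(\theta)\le Z(\theta)+J/n+\varepsilon$. Finally, use $\log(4\sqrt2/\delta)\le\frac94\log(1/\delta)$, $J/n\le\sqrt{J\log(1/\delta)/n}$ and $5/2\le\sqrt7$. ∎

We prove Proposition 3.2 through five lemmas, all under its assumptions. In them, $P$ and $\pi$ refer to the chain that generates $X$. Write $\zeta=1/\Lambda$. Under both (G) and (R), $m\ge\Lambda^2AT$.

The first lemma handles time scales above $T$. Its entropy estimate is in the spirit of Benjamini et al. (2015), and the ball-growing argument is that of Leighton and Rao (1999).

**Lemma A.1.** $\mathbb E_{U\sim\pi}\|H_T(U,\cdot)-\pi\|_{TV}\le10\zeta$.

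*Proof.* If $\beta(\tau)\le\zeta$, the left-hand side is at most $\tau/T+\zeta$. We may thus assume that (T1) has probability at least $1-\zeta$.

**Step 1: a slowly varying function of the state.** Put $\kappa=\Lambda^{-8}/\tau$. Let $\sigma$ be independent of the chain, with $\mathbb P(\sigma\ge t)=(1-\kappa)^t$ for $t\ge0$. Let $G_u=\mathbb E[P^\sigma(u,\cdot)]$.

Let $M_t$ be the law of $X_\sigma$ given $X_0,\dots,X_t$ and $\sigma\wedge t$. This is a martingale. It equals $G_{X_t}$ on $\{\sigma\ge t\}$, and it is a Dirac mass otherwise. With ${\rm Ent}$ the Shannon entropy, stationarity gives
$$\mathbb E\,KL(M_\tau\|M_0)=\mathbb E\,{\rm Ent}(M_0)-\mathbb E\,{\rm Ent}(M_\tau)\le\big(1-(1-\kappa)^\tau\big)\log D\le\kappa\tau\log D.$$
Apply Pinsker's inequality, and then Doob's inequality to $\|M_t-M_0\|_{TV}^2$. Since $\{\sigma\ge\tau\}$ is independent of $X$ and has probability at least $1/2$,
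$$\mathbb P\Big(\max_{t\le\tau}\|G_{X_t}-G_{X_0}\|_{TV}>\Lambda^{-3}\Big)\le\Lambda^6\kappa\tau\log D\le\zeta.$$
Call a window *calm* if $G$ stays within $\Lambda^{-3}$ of its value at the first state of the window. Each window is calm with probability at least $1-\zeta$.

**Step 2: this function is nearly constant.** Put $q=m/\tau$. Join two calm windows when they share a state. In this graph, grow a ball around a vertex until the next layer has at most $\zeta$ times its size. Keep the ball as a *cluster*, discard that layer, and repeat on the remaining graph.

At most $2q\zeta$ windows are discarded, and different clusters are not adjacent. Each radius is at most $\log(2q)/\log(1+\zeta)\le\Lambda^2/10$. Hence $\|G_u-G_v\|_{TV}\le\zeta$ whenever $u$ and $v$ occur in the same cluster.

On (T1), the clusters other than the largest contain at most $3q\zeta$ windows in total. Otherwise, the clusters could be divided into two groups of at least $q\zeta$ windows each.

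The first states of the $l$-th windows of $X$ and $X'$ are independent with law $\pi$. Averaging over $l$, we get for independent $U,U'\sim\pi$
$$\mathbb E\|G_U-G_{U'}\|_{TV}\le\zeta+2\zeta+5\zeta+\zeta.$$
The four terms account for the failure of (T1), the windows that are not calm, the calm windows outside the largest cluster, and the variation within that cluster.

Since $\mathbb EG_{U'}=\pi$, convexity gives $\mathbb E\|G_U-\pi\|_{TV}\le9\zeta$. Finally, $\|H_T(u,\cdot)-G_uH_T\|_{TV}\le\mathbb E\sigma/T\le\zeta$, and $H_T$ contracts the distance to $\pi$. ∎

For $h\le n$, let $\phi_h(u)$ be the probability that two independent walks from $u$ have a common state among their steps $1,\dots,h$, not necessarily at the same time. Put
$$\mathcal D_h=\{u:\phi_h(u)\le1/16\}.$$
The next lemma uses the classical moment computation for intersections; see Lyons et al. (2003) for the second moment.

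**Lemma A.2.** Let $x,y$ be i.i.d. trajectories of length $h$, with any initial law. Let $I$ be the number of states of $\mathcal D_h$ that lie on both. Then $\mathbb P(I\ge2\Lambda^2)\le n^{-10}$.

*Proof.* Assume $\mathcal D_h\neq\emptyset$. Let $g(u,v)$ be the probability that a walk from $u$ visits $v$ during steps $1,\dots,h$. Put
$$g_*=\max_{u\in\mathcal D_h}\sum_{v\in\mathcal D_h}g(u,v)^2.$$
The probability that $x$ visits distinct states $v_1,\dots,v_k$, with first visits in this order, is at most $\mathbb P(v_1\in x)\prod_{l<k}g(v_l,v_{l+1})$. Summing over the $k!$ orders and using Cauchy–Schwarz,
$$\mathbb E[I(I-1)\cdots(I-k+1)]\le(k!)^2g_*^{k-1}\,\mathbb EI. \tag{5}$$

First take the initial law $P(u,\cdot)$, where $u$ attains $g_*$. Then $\mathbb EI=g_*$ and $\mathbb EI^2\le g_*+4g_*^2$. So
$$\frac1{16}\ge\mathbb P(I>0)\ge\frac{g_*}{1+4g_*},$$
which gives $g_*\le1/12$.

Return to an arbitrary initial law. On $\{I\ge2k^2\}$, the product in (5) is at least $k^{2k}\ge(k!)^2$. Hence $\mathbb P(I\ge2k^2)\le12^{1-k}h$. Take $k=\Lambda$. ∎

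Say that a scale $i\le T$ is *$B$-spread* if there is a matrix $\Gamma$, with $0\le\Gamma\le iH_i$ entrywise, such that
$$\sum_u\pi(u)\|(iH_i-\Gamma)(u,\cdot)\|_1\le C\zeta i,\qquad\sum_u\pi(u)\|\Gamma(u,\cdot)\|_2^2\le B. \tag{6}$$

**Lemma A.3.** If the scale $i$ is $B$-spread, then
$$\mathbb E\Big\|\frac1m\sum_{t=1}^m(H_i-H_{2i})(X_t,\cdot)\Big\|_1\le C\zeta+\sqrt{\frac{DB}{mi}}.$$

*Proof.* We have $H_i-H_{2i}=\frac12(H_i-P^iH_i)$. By stationarity, replacing $H_i$ by $K=\Gamma/i$ on the right costs at most $C\zeta$. Up to a boundary term of norm at most $i/m\le\zeta$, what remains is
$$\frac1{2m}\sum_{t=1}^m\big[K(X_{t+i},\cdot)-P^iK(X_t,\cdot)\big].$$
Each summand has mean squared Euclidean norm at most $B/i^2$. Summands at least $i$ steps apart are orthogonal. The sum therefore has mean squared norm at most $2mB/i$. Conclude with $\|\cdot\|_1\le\sqrt D\,\|\cdot\|_2$. ∎

The next lemma is the main step. The difficulty is that (T3) controls the typical number of double intersections, while (6) concerns an expectation, which rare events could dominate.

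**Lemma A.4.** Under (G), every scale $i\le T$ is $B$-spread with $B=C\Lambda^5AD/m^2$.

*Proof.*

**Step 1: nearly independent blocks.** Extract $N=m/(8T)$ successive blocks $W_1,\dots,W_N$ of length $4T$ from $X$. Each block starts a uniform number of steps in $[T]$ after the end of the previous one, independently of everything else. Every block has the stationary path law $\nu$.

By Lemma A.1 and coupling, there are i.i.d. blocks $W_l^*\sim\nu$ with $\mathbb P(W_l\ne W_l^*)\le10\zeta$. Do the same, independently, for $X'$, obtaining $W'_l$ and $W'^*_l$.

Let $\mathcal G_0$ be the set of paths $x$ with $\nu(x)>0$ that repeat no state and satisfy
$$\frac1N\sum_l\mathbb P(W_l=W_l^*=x)\ge\frac{\nu(x)}2.$$
The paths violating this inequality have mass at most $20\zeta$. By (T2), those with a repeated state have mass at most $\zeta+A/N$. As $A/N\le8\zeta^2$, we get $\nu(\mathcal G_0^c)\le C\zeta$.

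**Step 2: few pairs of blocks meet twice.** Write $x\approx y$ when $x$ and $y$ share at least two states. Consider symmetric functions $w$ with values in $[0,1]$, supported on $\{(x,y)\in\mathcal G_0^2:x\approx y\}$, such that
$$\deg(x):=\sum_y\nu(y)w(x,y)\le1/N\quad\text{for all }x.$$
Choose one that maximizes $z=N^2\sum_x\nu(x)\deg(x)$. We claim that $z<16A$.

Define
$$Z=\sum_{l,l'}w(W_l^*,W_{l'}'^*)\,\mathbf 1\{W_l=W_l^*,\ W'_{l'}=W_{l'}'^*\}.$$
By the definition of $\mathcal G_0$, $\mathbb EZ\ge z/4$. Dropping the indicators and using the degree constraint gives $\mathbb EZ^2\le z^2+3z$.

If $z\ge16A$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge2A)\ge1/128>\zeta$. This is impossible, since $Z\le A$ on (T3). The claim follows.

The paths with $\deg(x)=1/N$ have mass at most $16A/N$. Remove them from $\mathcal G_0$ to obtain $\mathcal G$. By maximality, $w(x,y)=1$ whenever $x,y\in\mathcal G$ and $x\approx y$. For independent $x,y\sim\nu$, we conclude that
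$$\nu(\mathcal G^c)\le C\zeta,\qquad\mathbb P(x,y\in\mathcal G,\ x\approx y)\le16A/N^2. \tag{7}$$

**Step 3: most of the mass lies in $\mathcal D=\mathcal D_{2T}$.** Call the first $2T$ states of a block its *front*. Let $p(u)$ be the probability that the front of $x$ contains $u$.

Call $u$ *exceptional* if, given this event, $x\notin\mathcal G$ has probability more than $1/64$. The sum of $p(u)$ over exceptional states is at most $128T\nu(\mathcal G^c)$.

Let $\mathcal E$ be the set of non-exceptional states outside $\mathcal D$, and take $u\in\mathcal E$. Condition on both fronts containing $u$. By the strong Markov property, the $2T$ steps that follow the first visits to $u$ intersect with probability more than $1/16$. With conditional probability at least $1/32$, this happens and both blocks belong to $\mathcal G$. They then share a state other than $u$, so $x\approx y$.

A pair of fronts shares at most $2T$ states. Summing over $u$ and using (7) gives
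$$\sum_{u\in\mathcal E}p(u)^2\le\frac{1024\,TA}{N^2}.$$
By Cauchy–Schwarz and (G),
$$\sum_{u\in\mathcal E}p(u)\le\frac{256\,T\sqrt{DTA}}m\le256\,T\zeta.$$
Blocks in $\mathcal G$ repeat no state, so $2T\pi(\mathcal D^c)\le2T\nu(\mathcal G^c)+\sum_{u\notin\mathcal D}p(u)$. Thus $\pi(\mathcal D^c)\le C\zeta$.

**Step 4: the matrix $\Gamma$.** For distinct $u,v\in\mathcal D$, let $p(u,v)$ be the probability that $x\in\mathcal G$ and that its front contains both $u$ and $v$. Let $I$ count the states of $\mathcal D$ common to the fronts of $x$ and $y$. By Lemma A.2 and (7),
$$\sum_{u\ne v}p(u,v)^2=\mathbb E\big[I(I-1)\mathbf 1\{x,y\in\mathcal G\}\big]\le4\Lambda^4\,\frac{16A}{N^2}+\frac{4T^2}{n^{10}}\le\frac{C\Lambda^4A}{N^2}.$$

For $u,v\in\mathcal D$ with $\pi(u)\ge\zeta/D$, put
$$\Gamma(u,v)=\frac1{T\pi(u)}\sum_{s=1}^T\sum_{l=1}^i\mathbb P(x\in\mathcal G,\ x_s=u,\ x_{s+l}=v).$$
Put $\Gamma(u,v)=0$ otherwise. Then $\Gamma\le iH_i$, and the first sum in (6) is at most $i\,(\nu(\mathcal G^c)+2\pi(\mathcal D^c)+\zeta)\le C\zeta i$.

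Since blocks in $\mathcal G$ repeat no state, $\Gamma(u,u)=0$ and $\Gamma(u,v)\le p(u,v)/(T\pi(u))$. The second sum in (6) is therefore at most
$$\frac{D}{\zeta T^2}\cdot\frac{C\Lambda^4A}{N^2}\le\frac{C\Lambda^5AD}{m^2}.\qquad∎$$

**Lemma A.5.** Under (R), every scale $i\le T$ is $B$-spread with $B=3\Lambda^3Ai/m$.

*Proof.* Let $\psi(u)$ be the probability that a walk $x_0=u,x_1,\dots,x_{2i}$ repeats a state. Take at least $m/(4i)$ consecutive stretches of $2i$ steps in $X$, overlapping only at their endpoints. Let $t_l$ be their starting times.

On (T2), at most $A$ stretches contain a repetition. Stopping at the $(A+1)$-th such stretch and using the Markov property gives
$$\mathbb E\Big[\mathbf 1_{\rm(T2)}\sum_l\psi(X_{t_l})\Big]\le A+1.$$
Put $a=\Lambda Ai/m\le\zeta$ and $\mathcal B=\{\psi\le a\}$. It follows that $\pi(\mathcal B^c)\le\zeta+8Ai/(ma)=9\zeta$.

Draw $U\sim\pi$ and two conditionally independent walks $x,y$ from $U$. By reversibility, $(x_i,\dots,x_1,U,y_1,\dots,y_i)$ is a stationary trajectory. It starts in $\mathcal B$ and repeats a state with probability at most $a$. So it repeats a state with probability at most $10\zeta$. In particular, $\mathbb E\phi_i(U)\le10\zeta$ and $\pi(\mathcal D_i^c)\le160\zeta$.

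Define
$$\Gamma(u,v)=\mathbf 1\{v\in\mathcal D_i\}\,\mathbb P\big(v\in\{x_1,\dots,x_i\},\ x_i\in\mathcal B\mid U=u\big)\le iH_i(u,v).$$
The first sum in (6) is at most $i\,(10+9+160)\zeta$. Let $I$ count the states of $\mathcal D_i$ common to $x_1,\dots,x_i$ and $y_1,\dots,y_i$. By Lemma A.2, applied given $U$, the second sum equals
$$\mathbb E\big[I\,\mathbf 1\{x_i,y_i\in\mathcal B\}\big]\le2\Lambda^2a+in^{-10}\le B.\qquad∎$$

*Proof of Proposition 3.2.* Write
$$H_j=H_T+\sum_{i=j,2j,4j,\dots,T/2}(H_i-H_{2i}).$$
Lemma A.1 handles $H_T$. For each $i$ in the sum, Lemma A.4 or A.5, together with (G) or (R), gives $DB/(mi)\le C\zeta^2$. By Lemma A.3, each of the at most $\log_2n$ terms contributes at most $C\zeta$. ∎

*Proof of Theorem 3.1.*

**Step 1: validity.** By (4), $t_{\rm sm}\le t_0$. Fix a candidate $(b,\tau)$. The segments are separated by at least $n_0\ge2t_0$ steps. By (4), we may treat them as independent, at a cost of $2\Lambda^2n^{-3}$ in probability.

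Condition on segment $0$. The other segments are independent stationary trajectories of the tagged kernel
$$\bar P\big((u,a),(v,a')\big)=P^b(u,v)/k(v).$$
This kernel is reversible if $P$ is. If $b\tau\ge t_0$, it satisfies $\beta(\tau)\le n^{-3}$.

If one pair passes the checks with probability less than $1-\zeta$, then $(b,\tau)$ is accepted with probability at most $(1-\zeta)^{\Lambda^2}\le e^{-\Lambda}$.

Otherwise, Proposition 3.2 applies. Forgetting the tags, and with $K=\frac1j\sum_{i=1}^jP^{bi}$, we get
$$\mathbb E\Big\|\frac1m\sum_{t=1}^mK(U_{bt},\cdot)-\pi\Big\|_1\le\frac{C\log n}\Lambda.$$
Apart from fewer than $n_0$ points, $[n]$ is a disjoint union of progressions with step $b$ and length $m$. By stationarity, the left-hand side of (3) is at most $C\log(n)/\Lambda+2n_0/n$. This is at most $\varepsilon\delta/4$ for $C_0$ large, so $t_{\rm sm}\le bj$.

There are at most $\Lambda^2$ candidates. Therefore
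$$\mathbb P(\widehat t<t_{\rm sm})\le\Lambda^2\big(e^{-\Lambda}+2\Lambda^2n^{-3}\big)\le\delta/2.$$
Validity follows from Proposition 3.1.

**Step 2: a candidate that passes the checks.** Write $\gamma=\gamma_{ps}$. Let $b$ be the least power of two that is at least $\lceil6\log(dn)/\gamma\rceil$. Then
$$b\le14\log(dn)/\gamma,\qquad m\ge n\gamma/\Lambda^3.$$
By (4), we may treat all extracted observations as i.i.d. from $\pi$, at a cost of $n^{-2}$.

By Chernoff's bound, except with probability $de^{-\Lambda/8}$, every $u$ with $m\pi(u)\ge\Lambda$ has $k(u)\ge m\pi(u)/2$. Condition on such a segment $0$. The law $p$ of a tagged state then satisfies
$$\max_vp(v)\le\Lambda/m,\qquad s:=\|p\|_2^2\in[1/D,\ \Lambda/m].$$

Let $\tau\ge1$ be the least power of two such that $m\tau s\ge\Lambda^5$ or $b\tau\ge t_0$. Then
$$mTs\le2\Lambda^{14},\qquad\tau\le2\Lambda^5D/m,\qquad\tau\le4\gamma/\gamma_0. \tag{8}$$
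Assume for now that $(b,\tau)$ meets the size conditions.

The counts in (T2) and (T3) have means at most $4mTs$ and $32(mTs)^2$. By Markov's inequality, a given pair fails one of these two checks with probability at most $136\Lambda^{-4}$.

If (T1) is required, then $m\tau s\ge\Lambda^5$. Fix two disjoint families of windows, each containing $m/\Lambda$ observations. Compare them with two samples whose sizes are independent Poisson variables of mean $m/(2\Lambda)$. Both sizes are at most $m/\Lambda$ with probability at least $1/4$. So the probability that the two families share no state is at most
$$4\prod_v\Big[1-\big(1-e^{-mp(v)/(2\Lambda)}\big)^2\Big]\le4\exp\Big(-\frac{m^2s}{16\Lambda^2}\Big)\le4\exp\Big(-\frac{\Lambda^3m}{16\tau}\Big).$$
There are at most $3^{2m/\tau}$ choices of the families, so (T1) fails with probability at most $e^{-\Lambda}$.

Sum these errors over the $\Lambda^2$ pairs. The candidate $(b,\tau)$ is accepted with probability at least $1-\delta$, and then $\widehat\gamma\ge1/(7bj)$.

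**Step 3: the size conditions.** Recall that $D\le2\max(d,m)$, and note that (G) reads $m^2\ge\Lambda^{43}D\tau$.

For (a), we have $m\ge\Lambda^{98}d^{2/3}$, hence $m^3/D^2\ge\Lambda^{97}$. By (8), (G) holds and $j=1$. Thus $\widehat\gamma\ge\gamma/(98\log(dn))$.

In the reversible case, $m\ge\Lambda^{98}\sqrt d$, hence $m^2/D\ge\Lambda^{97}$. By (8), (R) holds, and the conclusion is the same.

For (b), we always have $\widehat\gamma\ge1/(7t_0)\ge\gamma_0/\Lambda$. We may therefore assume $\gamma^\star(\gamma)\ge\Lambda^{100}\gamma_0$. Put $x=n\gamma$ and $y=\gamma/\gamma_0$. Since $n\gamma_0^3\ge1$, we have $x\ge y^3$. Consequently,
$$\frac xy=n\gamma_0\ge L,\qquad\Big(\frac{x^2}{dy}\Big)^2\ge\frac{x^3y}{d^2}\ge\Lambda^{100}.$$
Together with $m\ge x/\Lambda^3$ and $\tau\le4y$, these inequalities give (G). Finally, $j\le8\Lambda^{48}\max(1,d^2/x^3)$, so
$$\widehat\gamma\ge\Lambda^{-50}\,\gamma\min(1,x^3/d^2)\ge\gamma^\star(\gamma)/L.\qquad∎$$

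### A.4 Proof of the Result in Section 4

*Proof of Corollary 4.1.* For (a), apply Theorem 3.1(b) with the uniform prior and Dirac posteriors, and take
$$\widehat B=\sqrt{\frac{\log(M/\delta)}{n\widehat\gamma}}+\varepsilon.$$

For (b), the task of Proposition 2.1 has $2^V\le M$ predictors, and the predictor in item 2 minimizes the empirical risk. Hence $\widehat B\ge1/2$ with probability at least $0.73$ under every relabeling of $P_1$. By item 1, this event has probability at least $0.63$ under $P_0$. ∎
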